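# A TRADE-OFF BETWEEN MEASUREMENTS AND PARALLEL ARITHMETIC TIME FOR COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generic signal with $n$ blocks of size $d$, of which $s$ are nonzero, is determined by $sd+1$ linear measurements. We study how closely this number can be approached by decoders that use exact arithmetic and comparisons but have no direct access to the bits of a number. For *every* matrix with $sd+c$ rows, almost sure recovery in time $t$ on $P$ processors requires $c\,t\,(t+\ln P)=\Omega(\ln\binom ns)$. Decoders that only make zero tests of polynomial total degree, such as the one of Parvaresh and Hassibi, need $c=\Omega(\ln\binom ns/\ln(nd))$ however long they run. An explicit matrix gives a converse. For fixed $d$ and $s$ proportional to $n$, most supports can be recovered almost surely in polylogarithmic time on polynomially many processors if and only if $c\geqslant n/(\ln n)^{O(1)}$. For $d=1$, $s\leqslant n/2$, $c\geqslant1$ and Gaussian amplitudes, the lower bound also tolerates failures. It holds for partial Fourier matrices when each support must be found with probability $1/2$, and for Gaussian matrices when a random support must be found with probability $e^{-o(s)}$, $s\to\infty$.

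***Index Terms*—** Compressed sensing, block sparse signals, lower bounds, parallel algorithms, algebraic decoding.

## 1. INTRODUCTION

Split the coordinates of $\mathbb C^N$, $N=nd$, into $n$ blocks of size $d$. The signals with $s$ nonzero blocks, $1\leqslant s<n$, lie in $\binom ns$ subspaces of dimension $sd$, one for each support. A measurement matrix $\Phi$ maps these subspaces into $\mathbb C^M$, and the decoder has to find the image that contains $y=\Phi x$. Throughout, we write

$$c=M-sd,\qquad H=\ln\binom ns \tag{1}$$

for the number of excess measurements and the entropy of the support. A generic matrix with $c=1$ keeps the images distinct, so exhaustive search recovers almost every signal.

Parvaresh and Hassibi [16] combined Reed–Solomon syndromes with the decoder of Coppersmith and Sudan [5]. Their theorem gives almost sure recovery, by linear algebra alone, up to the threshold

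$$\frac{sd}{N}=1-\Big(1-\frac MN\Big)^{\frac d{d+1}}. \tag{2}$$

How far can (2) be improved? When $s$ is proportional to $n$, several later methods bring $sd/M$ arbitrarily close to one. Spatial coupling does so for approximate recovery with random matrices [6], and verification decoding does so for random errors over large alphabets [20]. Most recently, Reed–Solomon codes over prime fields were list decoded to within any constant of capacity [3, 12]. The remaining question is how quickly $c/n$ can tend to zero.

What prevents a better matrix from making $c$ very small? The known hardness theorems for Reed–Solomon codes [4, 11, 18] do not answer this. They concern particular codes and worst-case received words, and they rest on complexity assumptions. Information theory does not answer it either, since $c=1$ suffices. We know of no earlier unconditional computational lower bound for generic sparse recovery that covers every matrix and allows both nonlinear arithmetic and comparisons.

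### 1.1. Contributions

We measure a decoder by the number $r$ of rounds in which it compares real numbers and by the total degree $W$ of the polynomials that it tests in a round. Zero tests do not end a round. Theorem 1 shows that, for every matrix, almost sure recovery requires

$$c\cdot r\cdot\ln(4W)\geqslant H/6. \tag{3}$$

The algorithm of [16] has one round and polynomial degree. For this class and fixed $d$, the least possible excess is $\Theta(H/\ln n)$; the upper bound, Proposition 1, is not efficient. For parallel arithmetic machines, (3) gives a time bound. If $s=\lfloor n/2\rfloor$ and $c=O(1)$, even $2^{\sqrt n}$ processors need time $\Omega(\sqrt n)$.

Theorem 2 is a converse. For $L\leqslant n^{1/6}$ it gives an explicit integer matrix with $c\leqslant 6n/L$ and a decoder of parallel time $(L\ln N)^{O(1)}$. The decoder succeeds almost surely on all but a vanishing fraction of the supports. We do not obtain this converse for every support.

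For an arbitrary matrix, "almost surely" cannot be weakened to "with high probability" in (3). For natural matrices it can. Theorem 3 treats $d=1$ and every unit norm tight frame, which includes the Fourier matrix of [16], with success probability $1/2$ on each support. Theorem 4 treats a Gaussian matrix and a random support when $H\geqslant\frac43sd$. There the optimal number of rounds of polynomial degree is $\Theta(1+H/(c\ln N))$ for every $1\leqslant c\leqslant N-sd$. Both theorems assume Gaussian amplitudes.

The counting tools are classical. Lower bounds from real algebraic geometry appear in Ben-Or [1] and, for parallel time, in Montaña and Pardo [14]. The idea of restricting a parallel machine to a low-dimensional family of inputs is taken from Mulmuley [15]. Those works concern worst-case inputs. Our contribution is that linear measurement always supplies a hard family of dimension $c$, and that a Crofton-type average over such families gives average-case bounds. As in [15], nothing is claimed for machines with bit extraction. Nor do we rule out sequential polynomial-time decoders that compare numbers.

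## 2. THE DECODING MODEL

**Notations and definitions.** A support is a set $S$ of $s$ blocks. Let $\Phi_S$ be the corresponding $M\times sd$ submatrix, $V_S$ its column space, and $G_S=\Phi_S^\dagger\Phi_S$. We identify $\mathbb C^M$ with $\mathbb R^{2M}$ and assume $c\geqslant0$.

**Definition 1** *Let $r\geqslant0$ and $W\geqslant1$ be integers. An $(r,W)$-decoder works in $r$ rounds. In a round it names nonconstant real polynomials one at a time, and is told at once whether each vanishes at $y$. Their degrees sum to at most $W$. When the round ends, it is told their signs at $y$. After the last round it outputs a support $\hat S(y)$. All its choices may depend arbitrarily on $\Phi$ and on the answers received so far.*

The decoder *recovers $S$ almost surely* if $\Phi_S$ is injective and $\hat S(\Phi_Sx)=S$ for Lebesgue almost every $x\in\mathbb C^{sd}$. Injectivity is necessary for recovering the amplitudes almost surely, since $x$ and $x+v$ have the same measurements when $\Phi_Sv=0$.

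The algorithm of [16], with fixed multiplicity, is a $(1,N^{O(1)})$-decoder. It forms a matrix of polynomial size whose entries have polynomial degree in $y$, and finds the support of a kernel vector. Every zero test made in doing this by Gaussian elimination is a zero test of a minor. The remaining tests are linear in $y$. A complex equation $f=0$ is tested as $|f|^2=0$.

Greedy algorithms also fit the model. In orthogonal matching pursuit the residual is linear in $y$ once the earlier selections are fixed, so each selection is one round of $O(n^2)$ quadratic tests. Likewise, a layer of $W$ ReLU units is one round of $W$ affine tests.

A *parallel arithmetic machine* has $P$ processors and real registers, which initially hold $y$ and arbitrary constants. In one step each processor copies a register, applies one of $+,-,\times,\div$, or tests the sign of a register. The instructions, the addresses and the output support may depend arbitrarily on the outcomes of earlier tests.

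**Lemma 1** *A parallel arithmetic machine with $P$ processors and running time $t$ is simulated by a $(t,2^tP)$-decoder.*

*Proof.* Fix the outcomes of the earlier tests. By induction, after $j$ steps each register holds a ratio $p/q$ of polynomials of degree at most $2^j$, with $q(y)\neq0$. Its sign is that of $pq$. Hence each step makes at most $P$ tests, each of degree at most $2^t$. ∎

**Lemma 2** *On a real affine subspace $U$ of dimension $v$, the output of an $(r,W)$-decoder takes at most $(4W)^{3vr}$ values.*

*Proof.* Assume $v\geqslant1$ and fix the answers of the earlier rounds. It suffices to show that the current round has at most $(4W)^{3v}$ outcomes on $U$.

We count the outcomes of the zero tests by the method of Rónyai, Babai and Ganapathy [17]. These tests form a binary tree. Order its leaves so that, at each node, the "zero" subtree precedes the "nonzero" subtree. For each leaf $\lambda$ reached by some $z_\lambda\in U$, let $g_\lambda$ be the product of the polynomials answered "nonzero" on the way to $\lambda$. Then $g_\lambda(z_\lambda)\neq0$. If $\mu$ precedes $\lambda$, the polynomial at which their paths part divides $g_\lambda$ and vanishes at $z_\mu$. The matrix $(g_\lambda(z_\mu))$ is therefore triangular and nonsingular, so the $g_\lambda$ are linearly independent on $U$. They have degree at most $W$, so there are at most $\binom{W+v}{v}\leqslant(2W)^v$ of them.

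For the signs we use Warren's theorem [19] in the form given in [10]: $m\geqslant v$ polynomials of degree at most $D$ on $\mathbb R^v$ have at most $(8eDm/v)^v$ sign patterns in $\{-,0,+\}^m$. Each leaf fixes a list of at most $W$ polynomials. Padding the list to length $m=Wv$ gives at most $(8eW^2)^v$ patterns. Finally, $2W\cdot8eW^2\leqslant(4W)^3$. ∎

## 3. THE LOWER BOUND

The decoder receives $M$ numbers, but an affine subspace of dimension $c$ already contains a correctly decoded measurement of every recoverable support.

**Theorem 1** *Let $\Phi$ be any complex matrix with $sd+c$ rows. If an $(r,W)$-decoder recovers every support in a nonempty family $\mathcal F$ almost surely, then*

$$6\,c\,r\ln(4W)\geqslant\ln|\mathcal F|. \tag{4}$$

*If a parallel arithmetic machine does so in time $t$ with $P$ processors, then*

$$6\,c\,t\,\big(t\ln2+\ln(4P)\big)\geqslant\ln|\mathcal F|. \tag{5}$$

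*Proof.* Each $V_S$ with $S\in\mathcal F$ has complex codimension $c$. There are finitely many of them, so they have a common complement $U$. Let $\pi_S$ be the projection of $\mathbb C^M$ onto $V_S$ along $U$.

The set $B_S=\{y\in V_S:\hat S(y)\neq S\}$ has measure zero in $V_S$. Hence $\pi_S^{-1}(B_S)$ has measure zero in $\mathbb C^M$. Choose $u$ outside all these preimages. For every $S\in\mathcal F$, the point $\pi_S(u)$ lies in $u+U$ and is decoded as $S$. The decoder thus has at least $|\mathcal F|$ outputs on $u+U$, which has real dimension $2c$. Lemma 2 gives (4), and Lemma 1 then gives (5). ∎

**Remark.** Randomization does not help, since by Fubini's theorem the coins can be fixed. The theorem also bears on the limit $M/N\to0$, where (2) gives $sd/M\to d/(d+1)$. Suppose $s\leqslant n^\alpha$ with $\alpha<1$, and a one-round decoder with $4W\leqslant n^\gamma$ recovers every support almost surely. Since $H\geqslant(1-\alpha)s\ln n$, inequality (4) gives

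$$\frac{sd}M\leqslant\frac d{d+(1-\alpha)/(6\gamma)}.$$

A loss of this form is therefore unavoidable for such decoders, whatever the matrix.

For one round, (4) has the right order even when all supports must be recovered.

**Proposition 1** *For $c=\lceil H/\ln n\rceil$ there are a matrix with $sd+c$ rows and a $(1,4n^3)$-decoder that recovers every support almost surely.*

*Proof.* Put $m=s+c$, and note that $m\leqslant2n$. Measure the first coordinates of the blocks with an $m\times n$ matrix whose entries are algebraically independent over $\mathbb Q$. Call its columns $\psi_1,\dots,\psi_n$. Measure each of the other $d-1$ coordinates with an $s\times n$ Vandermonde matrix. Every $\Phi_S$ is then injective.

Fix $i$ and let $D=mn$. We look for a form $F_i$ of degree $D$ on $\mathbb C^m$ that vanishes on the span of every $s$ columns other than $\psi_i$. Each span imposes at most $\binom{D+s-1}{s-1}$ linear conditions, and

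$$\binom{D+m-1}{m-1}\Big/\binom{D+s-1}{s-1}=\prod_{j=s}^{m-1}\frac{D+j}j>n^c\geqslant\binom ns.$$

So a nonzero $F_i$ exists, with coefficients in the field generated by the entries of the other columns. Algebraic independence gives $F_i(\psi_i)\neq0$. Hence $F_i$ vanishes at the first $m$ measurements if $i\notin S$, and almost surely does not if $i\in S$. The $n$ tests $|F_i|^2=0$ have total degree $2nD\leqslant4n^3$. ∎

## 4. AN EXPLICIT MEASUREMENT MATRIX

We now show that parallel time polynomial in $n/c$ and $\ln N$ is enough for most supports, when $c$ is not too small. The matrix follows the idea of generalized concatenation [2].

Fix an integer $1\leqslant L\leqslant n^{1/6}$. Divide the blocks into $g=\lceil n/L\rceil$ groups of $L$ consecutive blocks, the last possibly shorter. Let $z_{u,i}$ be the first coordinate of the $i$th block of group $u$, and let $e_u$ be the number of nonzero blocks in that group. For $0\leqslant j\leqslant L$ define

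$$m_{u,j}=\sum_i i^jz_{u,i},\qquad R_j=\#\{u:e_u\geqslant j\},\qquad h_j=\lceil\mathbb E R_j+n^{2/3}\rceil.$$

The expectation is over a uniformly random support. It is a sum of hypergeometric probabilities and can be computed in polynomial time.

**Definition 2** *The matrix $\Phi^{(L)}$ takes the measurements*

$$y_{j,a}=\sum_{u=1}^g u^a\,m_{u,j},\qquad 0\leqslant j\leqslant L,\quad 0\leqslant a<h_j. \tag{6}$$

*It also applies the Vandermonde matrix $(i^a)_{0\leqslant a<s,\,1\leqslant i\leqslant n}$ to each of the other $d-1$ coordinates of the blocks.*

The decoder works level by level in $j$. Group $u$ is finished at level $e_u$, where its moments $m_{u,0},\dots,m_{u,j}$ first satisfy an integer relation. To find the relation we use the decomposition of Frank and Tardos [8], whose proof we include because our inputs are real. Integer relations were used for regression with discrete coefficients in [9].

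**Lemma 3** *Given $w\in\mathbb R^m$ and an integer $B\geqslant2$, one can compute integer vectors spanning a subspace $Y$ such that*

(i) *$w\in Y$;*

(ii) *$Y$ is orthogonal to every $b\in\mathbb Z^m$ with $\|b\|_1\leqslant B$ and $b\cdot w=0$.*

*The number of arithmetic operations and sign tests is polynomial in $m$ and $\ln B$.*

*Proof.* We use the following consequence of lattice reduction [13, Prop. 1.39]. Given $\alpha\in\mathbb Q^m$ and a rational $0<\varepsilon<1$, one can find in polynomial time $p\in\mathbb Z^m$ and an integer $q$ with $\|q\alpha-p\|_\infty\leqslant\varepsilon$ and $1\leqslant q\leqslant Q=2^{m^2}\varepsilon^{-m}$. Take $\varepsilon=1/(4B)$.

If $w=0$, stop. Otherwise scale $w$ so that $\|w\|_\infty=1$, and find by bisection a dyadic $\alpha$ with $\|w-\alpha\|_\infty\leqslant\varepsilon/Q$. Compute $p$ and $q$, output $p$, and repeat with $w'=qw-p$.

We have $\|w'\|_\infty\leqslant1/(2B)$. If $w_i\in\{0,\pm1\}$, then $w_i'$ is an integer and hence zero. So $w'$ has fewer nonzero entries than $w$, and there are at most $m$ repetitions. Property (i) follows because $w$ is a combination of $p$ and $w'$. For $b$ as in (ii), the integer $b\cdot p=-b\cdot w'$ has absolute value at most $1/2$. Thus $b\cdot p=b\cdot w'=0$, and (ii) follows by induction. ∎

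---

**Algorithm 1** Parallel recovery from $\Phi^{(L)}x$

**Input:** The measurements of Definition 2.
**Output:** The signal $x$, or **FAIL** if some step cannot be carried out.

1. Mark all groups active.
2. **for** $j=0,1,\dots,L$ **do**
   - **Step 1:** Check that at most $h_j$ groups are active. Subtract the finished groups from level $j$ of (6). Solve the remaining Vandermonde system for the moments $m_{u,j}$ of the active groups.
   - **Step 2:** For all active $u$ in parallel, apply Lemma 3 to $w=\mathrm{Re}(m_{u,0},\dots,m_{u,j})$ with $B=(L+1)^L$. Call the resulting subspace $Y_u$.
   - **Step 3:** If $Y_u^\perp$ is a line spanned by $b$, take the roots of $b(X)=\sum_a b_aX^a$ as the support of group $u$. Solve for its entries $z_{u,i}$ from its moments and mark it finished.
3. Solve the Vandermonde systems for the other $d-1$ coordinates on the support found, and **return** $x$.

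---

## 5. ANALYSIS OF THE ALGORITHM

Call a support *typical* if $R_j\leqslant h_j$ for every $j$. We show first that almost all supports are typical, and second that the algorithm succeeds on them.

**Lemma 4** (i) *The fraction of supports that are not typical is at most $(L+1)e^{-n^{1/3}/2}$.* (ii) *On every typical support, Algorithm 1 returns $x$ almost surely.*

*Proof.* (i) Draw the $s$ elements of the support one at a time without replacement. Exchanging one element changes $R_j$ by at most one. Two possible values of a draw can be coupled, by transposing them, so that the final supports differ by at most one exchange. The Doob martingale of $R_j$ therefore has increments bounded by one. Azuma's inequality gives $\Pr[R_j>h_j]\leqslant e^{-n^{4/3}/(2s)}\leqslant e^{-n^{1/3}/2}$. Sum over $j$.

(ii) Almost surely the real parts of the $s$ entries $z_{u,i}$ on the support are linearly independent over $\mathbb Q$. Assume this. We show by induction that, at the start of level $j$, the active groups are those with $e_u\geqslant j$ and all other groups have been decoded correctly. Given this, Step 1 succeeds because $R_j\leqslant h_j$.

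Let $S_u$ be the support of an active group. For $b\in\mathbb Q^{j+1}$,

$$b\cdot w=\sum_{i\in S_u}b(i)\,\mathrm{Re}\,z_{u,i}.$$

This is zero exactly when $b(X)$ vanishes on $S_u$. By Lemma 3(i), the rational subspace $Y_u^\perp$ is spanned by such vectors $b$.

If $e_u>j$, the only such vector is zero, and the group stays active. If $e_u=j$, these vectors are the multiples of $\prod_{i\in S_u}(X-i)$. The coefficient vector of this polynomial has $\ell_1$ norm at most $B$, so it lies in $Y_u^\perp$ by Lemma 3(ii). Step 3 therefore finds $S_u$, and the moments determine the entries. After level $L$ all groups are finished, and the final Vandermonde systems are nonsingular. ∎

**Theorem 2** *For $1\leqslant L\leqslant n^{1/6}$, the explicit integer matrix $\Phi^{(L)}$ has at most $sd+6n/L$ rows. Algorithm 1 recovers the signal almost surely on all but a fraction $(L+1)e^{-n^{1/3}/2}$ of the supports. It runs in time $L^{O(1)}+O(L\ln^2N)$ on $N^{O(1)}$ processors.*

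*Proof.* For every support, $\sum_jR_j=\sum_u(e_u+1)=s+g$. Hence

$$\sum_jh_j\leqslant s+g+(L+1)(n^{2/3}+1)\leqslant s+\frac{2n}L+\frac{4n}L.$$

The other coordinates contribute $s(d-1)$ rows. Correctness is Lemma 4.

The inverse of a Vandermonde matrix consists of the coefficients of Lagrange polynomials. Product trees compute them in time $O(\ln^2N)$ on polynomially many processors. Steps 2 and 3 take $L^{O(1)}$ operations on one processor per group. There are $L+1$ levels. These bounds include the choice of instructions and addresses. ∎

**Corollary 1** *Fix $d$ and $0<\sigma<1$, and let $s=\lfloor\sigma n\rfloor$. For a function $c(n)$ and large $n$, the following are equivalent.*

(i) *For some matrices with at most $sd+c(n)$ rows, parallel arithmetic machines with $n^{O(1)}$ processors and time $(\ln n)^{O(1)}$ recover at least half of the supports almost surely.*

(ii) *$c(n)\geqslant n/(\ln n)^a$ for some constant $a$.*

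*Proof.* Since $H=\Theta(n)$, inequality (5) shows that (i) implies (ii). For the converse take $L=\lceil6(\ln n)^a\rceil$ in Theorem 2. ∎

## 6. ROBUSTNESS TO FAILURE

We now allow the decoder to err. Put $k=sd$, and let the amplitudes $x\in\mathbb C^k$ be standard complex Gaussian, with density $\pi^{-k}e^{-\|x\|^2}$.

Some condition on the matrix is needed. Suppose $k\geqslant n$, and let $\Phi_0$ be the $k\times N$ matrix whose $i$th row reads the first coordinate of block $i$ for $i\leqslant n$ and is zero otherwise. Put $\Phi=\Phi_0+\varepsilon\Psi$, where $\Psi$ is a $k\times N$ Vandermonde matrix. Each $\det\Phi_S$ is a nonzero polynomial in $\varepsilon$, so all $\Phi_S$ are invertible for small $\varepsilon>0$. The rule $\hat S=\{i\leqslant n:|y_i|^2>\varepsilon\}$ succeeds with probability tending to one as $\varepsilon\to0$. It has one round and $c=0$.

To handle failures we choose the subspace in Theorem 1 at random, as in Crofton's formula.

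**Lemma 5** *For every matrix with $k+c$ rows and every $(r,W)$-decoder,*

$$\sum_S\det G_S\cdot\mathbb E\Big[e^{\|x\|^2-\|\Phi_Sx\|^2}\,\mathbf 1\{\hat S(\Phi_Sx)=S\}\Big]\leqslant(4W)^{6r(c+1)}. \tag{7}$$

*Proof.* Only supports with injective $\Phi_S$ contribute. For these, the map $\Phi_S:\mathbb C^k\to V_S$ has real Jacobian $\det G_S$. By a change of variables, the term of $S$ equals $\Pr[\hat S(z_S)=S]$, where $z_S$ is a standard complex Gaussian vector in $V_S$.

We construct all the $z_S$ in one subspace. Let $U$ be a uniformly random complex subspace of dimension $c+1$. Almost surely $U\cap V_S$ is a complex line. Its distribution is invariant under the unitary group of $V_S$, so it is a uniformly random line in $V_S$. Choose $z_S$ on this line with a uniform phase and an independent length distributed as $\|x\|$. Then $z_S$ is standard Gaussian in $V_S$.

All the $z_S$ lie in $U$, which has real dimension $2(c+1)$. By Lemma 2, at most $(4W)^{6r(c+1)}$ of the events $\hat S(z_S)=S$ occur together. Take expectations. ∎

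Inequality (7) can be averaged over the coins of a randomized decoder. Independent additive noise can be counted among those coins, since it only translates the test polynomials. The lower bounds below therefore also hold with randomization and with noise.

A *unit norm tight frame* is a matrix with unit columns and $\Phi\Phi^\dagger=(N/M)I$. Any $M$ distinct rows of the Fourier matrix form one after scaling. In particular, so do the Reed–Solomon syndromes of [16].

**Theorem 3** *Let $d=1$, and let $\Phi$ be a unit norm tight frame with $s+c$ rows. Suppose that on each support, with Gaussian amplitudes, an $(r,W)$-decoder finds the support with probability at least $1/2$. Then*

$$6\,r\,(c+1)\ln(4W)\geqslant s\ln\frac ns-\min(s,\sqrt n)-\ln2. \tag{8}$$

*For $s\leqslant n/2$ the right side is $(1-o(1))\,s\ln(n/s)=\Omega(H)$ as $n\to\infty$.*

*Proof.* Fix $S$ and let $Z=x^\dagger(I-G_S)x$. We have $\operatorname{tr}G_S=s$ and $\|G_S\|\leqslant\min(s,n/M)$. Hence $\mathbb EZ=0$ and

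$$\mathbb EZ^2=\operatorname{tr}\big[(I-G_S)^2\big]\leqslant s\|G_S\|\leqslant\tau^2,\qquad\tau=\min(s,\sqrt n).$$

Let $A$ be the event of success. Since $Z$ has mean zero, $\mathbb E[Z\mathbf 1_A]\geqslant-\frac12\mathbb E|Z|\geqslant-\tau/2$. Thus $\mathbb E[Z\mid A]\geqslant-\tau$, and Jensen's inequality gives $\mathbb E[e^Z\mathbf 1_A]\geqslant e^{-\tau}/2$.

The sum of the principal $s\times s$ minors of $\Phi^\dagger\Phi$ is the $s$th elementary symmetric function of its eigenvalues. Therefore

$$\sum_S\det G_S=\binom Ms\Big(\frac nM\Big)^s\geqslant\Big(\frac ns\Big)^s.$$

Substituting in (7) proves (8). For the last statement, use $\tau\leqslant s$ when $s\leqslant n^{3/4}$ and $\tau\leqslant\sqrt n$ otherwise, together with $H\leqslant s\ln(en/s)$. ∎

**Remark.** Let $\Phi$ be any real matrix with $M\leqslant n$ in which every $M$ columns are independent. Forster [7] showed that there is an invertible $T$ for which the normalized columns $T\phi_i/\|T\phi_i\|$ form a tight frame. So (8) holds for every such matrix if the amplitude at position $i$ has variance $\|T\phi_i\|^{-2}$. These variances do not depend on the support.

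Finally, we let the matrix and the support be random too.

**Theorem 4** *Let $\Phi$ have i.i.d. centered complex Gaussian entries and $M=sd+c\leqslant N$ rows, with $c\geqslant1$. Let the support be uniform and the amplitudes Gaussian, all independent. The decoder may depend on $\Phi$.*

(i) *If $H\geqslant\frac43sd$ and $r(c+1)\ln(4W)\leqslant H/96$, then every $(r,W)$-decoder finds the support with probability at most $6e^{-sd/700}$.*

(ii) *Some decoder with $W=2N^2$ and $r=\lceil6+H/(2c\ln N)\rceil$ finds the support with probability at least $1-3/N$.*

*Proof.* The scale of $\Phi$ is irrelevant. Write $\Gamma_a$ for a sum of $a$ independent exponential variables of mean one. We use the standard facts

$$\Pr[\Gamma_a>(1+\varepsilon)a]\leqslant e^{-a(\varepsilon-\ln(1+\varepsilon))},\qquad\Pr[\Gamma_a\leqslant u]\leqslant u^a,\qquad\mathbb E\,\Gamma_a^{-1}=\frac1{a-1}\quad(a\geqslant2).$$

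(i) Take entries of variance $1/M$, and put $\Lambda=\|y\|^2-\|x\|^2-\ln\det G_S$. Divide (7) by $\binom ns$ and average over $\Phi$. For every $\theta$ this gives

$$\Pr[\hat S=S]\leqslant\Pr[\Lambda>\theta]+e^{\theta-H}(4W)^{6r(c+1)}. \tag{9}$$

By Gram–Schmidt orthogonalization, $\det G_S$ is a product of independent variables $\Gamma_{M-j}/M$ for $0\leqslant j<k$. Since $M\geqslant k+1$,

$$\mathbb E\frac1{\det G_S}=\prod_{j=1}^k\frac M{M-j}\leqslant\frac{(k+1)^k}{k!}\leqslant e^{k+1}.$$

By Markov's inequality, $-\ln\det G_S\leqslant k+1+k/18$ except with probability $e^{-k/18}$.

Next, $\|x\|^2$ is distributed as $\Gamma_k$, and $\|y\|^2/\|x\|^2$ as $\Gamma_M/M$. Each of the bounds $\|x\|^2\leqslant2k$ and $\|y\|^2/\|x\|^2\leqslant19/18$ fails with probability at most $e^{-k/700}$. Together they give $\|y\|^2-\|x\|^2\leqslant k/9$.

Thus $\Lambda\leqslant\frac76k+1\leqslant\frac78H+1$ except with probability $3e^{-k/700}$. With $\theta=\frac78H+1$, the last term of (9) is at most $e^{1-H/16}\leqslant3e^{-k/700}$.

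(ii) Take entries of variance one, and put $\eta=e^{-H/(2c)}/N^2$. Except with probability $2/N$, we have $\|y\|\leqslant N^2$ and every nonzero block has norm at least $1/N$.

Let $S'\neq S$ be another support. Given $S$, $x$ and $\Phi_{S'}$, the squared distance from $y$ to $V_{S'}$ is distributed as $\|x_{S\setminus S'}\|^2\,\Gamma_c$. When the block norms are at least $1/N$, the distance is at most $\eta$ with probability at most $(\eta N)^{2c}\leqslant e^{-H}/N$. So, except with a further probability $1/N$, every wrong subspace is farther than $\eta$ from $y$.

The decoder runs an $N$-ary search on each of the $2M$ real coordinates of $y$, starting from $[-N^2,N^2]$. A round uses at most $2N^2$ affine tests. After $r$ rounds it knows a point within $\sqrt{2N}\,N^{2-r}\leqslant\eta/2$ of $y$. It outputs the support whose subspace is nearest to that point. ∎

**Remark.** The condition $H\geqslant\frac43sd$ holds for $d=1$ and all large $s\leqslant n/2$, because $\binom{2s}s\geqslant4^s/(2s+1)$. It holds for every $d$ when $n\geqslant e^{4d/3}s$. In these cases, for large $sd$ and $2N^2\leqslant W\leqslant N^{O(1)}$, success probability $1/2$ takes $\Theta(1+H/(c\ln N))$ rounds. The last step of the decoder in (ii) is an exhaustive search, so this determines the number of rounds and not the running time.
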